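# On the EXP-Completeness of Zero-Sum Security Games with Piecewise-Linear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game in which an attacker strikes $k_a$ of $m$ targets, a defender protects $k_d$ of them, and the payoff is a fixed function $g$ of the total cost of the targets lost. Emadi and Bhattacharya gave a linear-time algorithm for the additive case, where $g$ is affine. We prove that for every other continuous, nondecreasing $g$ with finitely many rational linear pieces, computing the value is EXP-complete. The budgets are part of the input, the costs are written in binary, and hardness persists when an exponentially small error is allowed. In particular, once the damage is capped or subject to a deductible, no polynomial-time algorithm computes the value. This conclusion needs no complexity assumption.

**Keywords:** Security game, non-additive utility, fractional design, EXP-completeness.

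## 1 Introduction

Security games describe how to spread limited protection over targets threatened by a strategic attacker. When both players have many resources, the payoff matrix is exponentially large. The standard remedy is to assume that utility is additive over targets, so that only the marginal probabilities of attack and protection matter. This excludes some very simple objectives. A limited liability caps the total damage, a reserve absorbs its first units, and a risk-averse defender weighs large totals more heavily.

The additive case is well understood. In [9], marginals are used to compute Stackelberg strategies against one attack. In [11], a polynomial-time algorithm finds Nash equilibria with many attacks. In [3], Emadi and Bhattacharya characterize the saddle point of the zero-sum game and compute its value in linear time from the sorted costs. They name non-additive utilities as a direction for further work. In [1], the characterization is extended to general-sum games, and a nearest additive game is proposed as a substitute for a non-additive one.

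Less is known without additivity. In [16], equilibrium computation against one attack is shown to be equivalent to the defender's best-response problem. In [13, 14], this is extended to non-additive utilities with a constant number of attacks, and NP-hardness follows. In [15], approximation algorithms are given for games with submodular best responses. To our knowledge, NP-hardness was the strongest lower bound for non-additive games with cardinality budgets. Zero-sum games whose payoffs are given by an *arbitrary circuit* are EXP-complete [5, 6], but such a circuit can itself check a computation.

In this paper, we keep the game of [3] and apply one fixed function $g$ to its payoff. The input is still a list of costs and two budgets. We classify all continuous, nondecreasing $g$ with finitely many rational linear pieces: **either $g$ is affine, or computing the value is EXP-complete** (Theorem 1). The hard cases include $g(u)=\min(u,1)$ and $g(u)=\max(u-1,0)$. Unless EXP = PSPACE, best-response oracles do not make these games tractable, and their near-optimal strategies cannot always be sampled by small circuits. All these bounds concern exact or exponentially precise solutions.

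The proof starts from the equalization property in [3]: on contested targets, the additive game makes marginal times cost constant. We perturb an additive game so that this property fixes the marginals and leaves correlations free. The breakpoint of $g$ then forces one player to choose solutions of a subset-sum equation. The opponent's choices force these solutions to form a fractional design, and such designs encode exponentially large linear programs.

Section 2 states the problem. Section 3 constructs the designs and their encoding. Sections 4 and 5 analyze the two players' strategies. Section 6 proves the classification, and Section 7 concludes.

## 2 Problem Formulation: Security Game with Piecewise-Linear Utility

Let $\mathcal I=\{1,\dots,m\}$ be the targets, with positive rational costs $\phi_i$. For any vector we write $\phi(S)=\sum_{i\in S}\phi_i$. The attacker chooses a $k_a$-subset $x$ and the defender simultaneously chooses a $k_d$-subset $y$. The defender pays
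$$A_{xy}=g\big(\phi(x\setminus y)\big).$$
The value is $v^*=\max_p\min_q p^TAq$, where $p$ and $q$ range over mixed strategies.

Throughout, $g:[0,\infty)\to\mathbb R$ is fixed, continuous and nondecreasing, with finitely many linear pieces whose coefficients are rational. The problem $\mathrm{Value}(g)$ is to decide whether $v^*\ge c$, given $\phi,k_a,k_d$ and a rational $c$ in binary. EXP is the class of languages decidable in time $2^{\mathrm{poly}}$.

**Lemma 1** (cf. [3, Lemma 1]). *A vector in $[0,1]^S$ with integer sum $k$ is the vector of marginals of a random $k$-subset of $S$.*

*Proof.* These vectors form a polytope. A non-integral point has two fractional coordinates, between which mass can move in either direction. Hence all vertices are 0/1 vectors. ∎

An auxiliary game lets us treat concave and convex breakpoints together. Fix $\sigma\in\{0,1\}$ and a rational $\gamma\in(0,1]$. Player I chooses a $k$-subset $x$, and player II chooses an $r$-subset $R$. Given a threshold $\tau$, put
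$$U(x,R)=\phi(x\setminus R)+\sigma\phi(R),\qquad \mathrm{ex}(x,R)=\big(U(x,R)-\tau\big)^+,$$
where $u^+=\max(u,0)$. Player I maximizes, and player II minimizes,
$$F=U-\gamma\,\mathrm{ex}.$$
Let $V$ be the value. We use the same symbols for expectations under mixed strategies. If $x$ and $R$ have marginals $\alpha$ and $\rho$, the expectation of $U$ is
$$U(\alpha,\rho)=\sum_i\alpha_i\phi_i+\sum_i\rho_i(\sigma-\alpha_i)\phi_i. \tag{1}$$

We fix a language $L\in\mathrm{EXP}$ and an input $w$. Sections 3–5 build an auxiliary game whose value determines whether $w\in L$.

## 3 Structural Properties of Fractional Designs

Let $H$ be a 0/1 matrix with rows and columns indexed by $\{0,1\}^n$. Call a row *tight* if its index begins with 1. A *$\delta$-solution* is a vector $z\ge0$ with $(Hz)_i\le1+\delta$ in every row and $(Hz)_i\ge1-\delta$ in every tight row.

**Lemma 2.** *In polynomial time one can compute from $w$ an odd $n\ge3$ and a circuit for the entries of such a matrix $H$, with the following properties. If $w\in L$, there is a $0$-solution with entries in $[0,1]$. Otherwise there is no $2^{-n}$-solution.*

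*Proof.* The Appendix derives this from a theorem of Feige and Kilian [4]. ∎

Put $r=4n$ and $Q_0=\{1,\dots,r+1\}\times\{0,1,*\}$. Let $Q=Q_0\sqcup Z$ have $N\ge8(r+1)$ elements. A *block* is an $(r+1)$-subset of $Q$, and a *face* is an $r$-subset of $Q$. Given weights on blocks, the *load* of a face is the total weight of the blocks containing it.

Some blocks will be declared *admissible*. A *$\delta$-design* is a nonnegative weighting of the admissible blocks in which every face has load within $\delta$ of 1. The next lemma is a universality statement in the spirit of De Loera and Onn's theorem on transportation polytopes [2].

**Lemma 3.** *There is a test on subsets of $Q_0$, independent of $Z$ and running in time polynomial in $|w|$, with the following property. Call a block $B$ admissible when $B\cap Q_0$ passes the test. If $w\in L$, there is a $0$-design. Otherwise there is no $\delta_0$-design, where $\delta_0=4^{-n}/(n+3)$.*

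*Proof.* We use two trees. Their nodes are written as strings, padded with $*$ to length $2n$.

- The nodes of $T_1$ are the prefixes of the strings $j_1j_1j_2j_2\cdots j_nj_n$ for $j\in\{0,1\}^n$.
- The nodes of $T_2$ are the bit strings of length at most $n$, with each 0 written as $1*$ and each 1 as $*1$.

Both trees are ordered by prefix, and we identify their leaves with $\{0,1\}^n$.

Two nodes of one tree differ in exactly one position only if they are parent and child, or siblings in $T_1$. Indeed, a node and its ancestor differ in as many positions as their depths do. Any other pair, except siblings in $T_1$, differs in both positions belonging to the first bit where it branches.

For $u\in T_1$ and $v\in T_2$, the string $uv0$ has length $r+1$. Viewed as a set of (position, letter) pairs, it is a block inside $Q_0$, which we call the *word* $(u,v)$. We *keep* the words in which $u$ or $v$ is a leaf, with two exceptions for each leaf $i$ of $T_2$:

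- we discard $(\text{root},i)$ if row $i$ is tight;
- we discard $(u,i)$ if $u$ is the parent of a leaf $j$ with $H_{ij}=0$.

Let $\mu$ vanish on the blocks inside $Q_0$ that are not kept words. Consider the equations
$$\mu(j,v)+\mu(j,v')=1\qquad(j\text{ a leaf, } v'\text{ a child of }v), \tag{2}$$
$$\mu(u,i)+\sum_{u'\text{ child of }u}\mu(u',i)=1\qquad(i\text{ a leaf, } u\text{ not a leaf}). \tag{3}$$
We omit (3) when $u$ is the parent of a leaf $j$ with $H_{ij}=0$.

The words of one equation agree outside one position, so they share a face. Call that face *special*. By the observation above, a special face lies in no kept word outside its equation, and any other face lies in at most one kept word.

A set $Y\subseteq Q_0$ passes the test if it is a kept word, or a non-special face, or has fewer than $r$ elements. Thus (2) and (3) say exactly that the special faces have load 1.

For fixed $i$, put $s(u)=\mu(u,i)$ at odd depth and $s(u)=1-\mu(u,i)$ at even depth. Then (3) says that $s(u)$ is the sum of $s$ over the children of $u$. Where (3) is omitted, $s(u)=0$.

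*From a design to a solution.* Let $\mu$ be a $\delta$-design, and put $z_j=\mu(j,\text{root})$. Since $n$ is odd, (2) gives $|s(j)-z_j|\le n\delta$. Summing the fewer than $3\cdot2^n$ equations (3) for row $i$ gives
$$|s(\text{root})-(Hz)_i|\le(n+3)2^n\delta .$$
Also $s(\text{root})\le1$, with equality in a tight row. So a $\delta_0$-design gives a $2^{-n}$-solution.

*From a solution to a design.* Let $z$ be a $0$-solution with entries in $[0,1]$. Set $\mu(j,v)=z_j$ when $v$ has even depth and $\mu(j,v)=1-z_j$ otherwise. For each row $i$, set $s(u)=\sum_jH_{ij}z_j$ at each non-leaf $u$, summing over the leaves $j$ below $u$. These weights lie in $[0,1]$, vanish on discarded words, and satisfy (2) and (3).

The weight of each remaining block will depend only on its intersection $X$ with $Q_0$. For $t=0,\dots,r$ in turn and $|X|=r-t$, define
$$\mu(X)=\frac{1-\sum_{b\in Q_0\setminus X}\mu(X\cup\{b\})}{|Z|-t}.$$
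This is precisely the condition that the faces meeting $Q_0$ in $X$ have load 1.

For $t=0$, the numerator lies in $[0,1]$ and vanishes when $X$ is special. For $t\ge1$, induction bounds the sum by $|Q_0|/(|Z|-r)\le1$. So all weights are nonnegative and are supported on admissible blocks. ∎

We will recognize designs through disjointness. Put
$$\nu=\binom Nr^{-1},\qquad \pi=\nu\binom{N-r-1}{r}.$$
Thus a uniform face misses a given block with probability $\pi$.

**Lemma 4.** *A block $B$ drawn in proportion to a $0$-design satisfies $\Pr[i\in B]=(r+1)/N$ for all $i\in Q$, and $\Pr[B\cap R=\emptyset]=\pi$ for all faces $R$. Conversely, if a random admissible block satisfies $|\Pr[B\cap R=\emptyset]-\pi|\le\delta$ for all faces $R$, then there is a $2^r\nu^{-2}\delta$-design.*

*Proof.* For a $0$-design, double counting shows that $\Pr[S\subseteq B]$ is the same as for a uniform block whenever $|S|\le r$. Inclusion–exclusion gives the first claim.

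Conversely, for $|S|\le r$,
$$\Pr[B\cap S=\emptyset]=\binom{N-r-1-|S|}{r-|S|}^{-1}\sum_{R\supseteq S}\Pr[B\cap R=\emptyset].$$
This is within $\delta/\nu$ of its value for a uniform block. By inclusion–exclusion, $\Pr[X\subseteq B]$ is within $2^r\delta/\nu$ of $(r+1)\nu$ for every face $X$. Now divide the probabilities by $(r+1)\nu$. ∎

Next we express admissibility by one subset-sum equation, using a set $P$ of additional targets. The game will dictate the marginals on $P$, so they must not depend on the unknown design. A random mask achieves this, as random recoloring does in the zero-knowledge proof of [7].

Consider a circuit with input bits $e_{ab}$, for $1\le a\le r+1$ and $b\in Q_0$. It computes $n_b=\sum_ae_{ab}$ and applies the test of Lemma 3 to $\{b:n_b>\min_{b'}n_{b'}\}$. Convert it in the standard way to a formula with three literals per clause, whose satisfying assignments project onto the accepted inputs. Introduce the following binary variables:

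- a mask $o$;
- a masked copy $z'$ of each variable $z$ of the formula;
- two slack variables for each clause;
- the inputs $e_{ab}$ themselves, and carries $c_{ab}$.

Let $\ell$ be their number. By adding unused variables, we can make $\ell/r$ exceed any prescribed constant. Now set
$$N=r+4\ell(r+1),\qquad G=\frac{N-r}{r+1-\sigma r},\qquad k=\ell+r+1 .$$
Then $N$ is even and $G$ is a multiple of 4.

The set $P$ consists of one group of $G$ targets for each variable. Three quarters of the targets in a carry's group have label 1, as do half of those in every other group. The rest have label 0. Let $\mathcal I=Q\sqcup P$, and put
$$\bar\alpha_i=\frac{r+1}N\quad(i\in Q),\qquad \bar\alpha_i=\frac1G\quad(i\in P).$$
Call a $k$-subset $x$ *balanced* if $|x\cap Q|=r+1$.

**Lemma 5.** *One can compute in polynomial time a vector $\psi\in(4\mathbb Z)^{\mathcal I}$ with $\psi(Q)=\psi(P)=0$ and the following properties. Call $x$ valid if it is balanced and $\psi(x)=0$.*

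*(a) If $x$ is valid, then $x\cap Q$ is admissible.*

*(b) Every random admissible block $B$ with uniform marginals extends to a random valid set $x$ with $x\cap Q=B$ and marginals $\bar\alpha$.*

*(c) The minimum of $\psi$ on $Q$ is attained by at least $2r+1$ targets.*

*Proof.* Fix $Z'\subseteq Z$ of size $N/2-1$. Given $x$, let the value of a variable be the number of targets with label 1 that $x$ takes from its group. Impose these linear equations on the indicator vector of $x$:

1. The set $x$ has exactly one target in each group.
2. For each clause, $l_1'+l_2'+l_3'+o+s_1+s_2=3$. Here $l_1',l_2',l_3'$ are its literals evaluated on the masked copies, and $s_1,s_2$ are its slacks.
3. For all $a,b$, we have $e_{ab}+e'_{ab}+o=2c_{ab}$.
4. For all $b\in Q_0$, we have $|x\cap(Z'\cup\{b\})|-\sum_ae_{ab}=0$.

The vector $\bar\alpha$ satisfies all of them, since it gives each carry the value $3/4$ and every other variable the value $1/2$.

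Number the equations as $a_t(x)=b_t$. Their coefficients and right sides are integers of absolute value at most 3, so $|a_t(x)-b_t|<4m$. As in Karp's reduction [8], combine them into $\psi^0=\sum_t(4m)^ta_t$. To obtain $\psi$, subtract from $\psi^0$ its mean on each of $Q$ and $P$, and multiply by $4|P||Q|$. For balanced $x$,
$$\psi(x)=4|P||Q|\sum_t(4m)^t\big(a_t(x)-b_t\big).$$
So a balanced set is valid exactly when it satisfies all the equations.

(a) By equation 2, the assignment $z=z'\oplus o$ satisfies every clause, whether $o=0$ or $o=1$. By equation 3, its inputs are the $e_{ab}$. By equation 4, $n_b=|x\cap Z'|+\mathbf 1[b\in x]$. Some $b\in Q_0$ lies outside $x$, so the set accepted by the circuit is $x\cap Q_0$.

(b) List $B$ in random order as $i_1,\dots,i_{r+1}$, and put $e_{ab}=\mathbf 1[i_a\in Z'\cup\{b\}]$. Each $i_a$ is uniform on $Q$, so each $e_{ab}$ is a fair bit. Extend these bits to a satisfying assignment, and use it for the masked copies. Choose slacks that satisfy equation 2 with $o=0$, and set the unused variables to 0.

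Now let $o$ be an independent fair bit. If $o=1$, complement all masked copies, slacks and unused variables. Put $c_{ab}=e_{ab}\vee o$. Equations 2–4 hold, each carry has mean $3/4$, and every other variable has mean $1/2$. From each group, choose a uniform target with the required label. Every target of $P$ is then chosen with probability $1/G$.

(c) On $Q$, the vector $\psi^0$ is nonnegative and vanishes on $Z\setminus Z'$. That set has $N/2+1-3(r+1)\ge2r+1$ elements. ∎

## 4 Structural Properties of Player I's Strategy

Put $W_i=N$ and $\bar\rho_i=r/N$ on $Q$. Put $W_i=N-r$ and $\bar\rho_i=0$ on $P$. For every target,
$$(\sigma-\bar\alpha_i)W_i=\lambda,\qquad(1-\bar\rho_i)W_i=N-r, \tag{4}$$
where $\lambda=\sigma N-r-1$. So $(\bar\alpha,\bar\rho)$ is an equalizing saddle point of the additive game with costs $W$, of the kind described in [3].

Let $\Psi=1+\sum_i|\psi_i|$ and $\Delta=G\Psi$. For a large integer $M$, define the costs
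$$\phi_i=MW_i+\psi_i+(2\sigma-1)\Delta\,\mathbf 1[i\in P].$$
Define also
$$\Phi=\sum_i\bar\alpha_i\phi_i,\qquad \bar\omega=1-\sigma r\min_{i\in Q}\psi_i,\qquad \tau=\Phi+\sigma rMN-\bar\omega,$$
$$U_0=\Phi+rM\lambda,\qquad V_0=U_0-\gamma\pi\bar\omega .$$
This specifies the auxiliary game. We will show that $V$ is close to $V_0$ exactly when $w\in L$.

**Convention.** Until the end of the proof of Theorem 1, $O(\cdot)$ hides factors bounded by $2^{\mathrm{poly}(|w|)}$ that do not depend on $M$ or on the accuracy $\varepsilon$ introduced below. For example, $\Psi$, $\Delta$, $\bar\omega$ and $1/\nu$ are $O(1)$. We assume that $M$ and $1/\varepsilon$ exceed a sufficiently large bound of this form.

A balanced set has $\phi(x)=\Phi+\psi(x)$. For a face $R$, put $\omega(R)=\bar\omega+\sigma\psi(R)\ge1$. Then $U(x,R)-\tau=\psi(x)+\omega(R)-\phi(x\cap R)$. Since $M$ is large,
$$\mathrm{ex}(x,R)=\mathbf 1[x\cap R=\emptyset]\,\big(\psi(x)+\omega(R)\big)^+\qquad(x\text{ balanced},\ R\subseteq Q). \tag{5}$$
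If $x$ is balanced and $R$ meets $P$, then
$$\mathrm{ex}(x,R)\le(\psi(x)+1)^+. \tag{6}$$
This is immediate for $\sigma=0$. For $\sigma=1$ the left side vanishes, because $\phi(R)\le rMN-rM+O(1)$.

**Lemma 6.** *If there is a $0$-design, then $V\ge V_0-O(1/M)$.*

*Proof.* By Lemmas 4 and 5(b), there is a distribution $\bar p$ on valid sets that has marginals $\bar\alpha$ and misses each face with probability $\pi$. We adjust its marginals to
$$\alpha_i=\bar\alpha_i+\frac{\big(\sigma-\bar\alpha_i-\sigma\gamma\pi\mathbf 1[i\in Q]\big)\psi_i}{MW_i}.$$
The corrections sum to zero on $Q$ and on $P$. With $\Psi$ in place of $M$, each has absolute value at most $1/W_i\le\bar\alpha_i\le1/2$. Lemma 1, applied to $Q$ and $P$ separately, realizes that vector by a distribution $p'$ on balanced sets. Hence
$$p=(1-\Psi/M)\,\bar p+(\Psi/M)\,p'$$
has marginals $\alpha$.

We have $\sum_i\alpha_i\phi_i=\Phi+O(1/M)$. By (4),
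$$(\sigma-\alpha_i)\phi_i=M\lambda+O(1/M)+\begin{cases}\sigma\gamma\pi\psi_i,&i\in Q,\\ |\sigma-1/G|\,\Delta,&i\in P.\end{cases}$$

If $R\subseteq Q$, then (1) and (5) give
$$F(p,R)=U_0+\sigma\gamma\pi\psi(R)-\gamma\pi\omega(R)+O(1/M)=V_0+O(1/M).$$

If $R$ meets $P$, then $U(p,R)\ge U_0+1-O(1/M)$, because $|\sigma-1/G|\Delta\ge\Psi$. By (6), $\mathrm{ex}(p,R)\le1+O(1/M)$. Hence $F(p,R)\ge U_0-O(1/M)$, and $U_0\ge V_0$. ∎

## 5 Dual Analysis: Structural Properties of Player II's Strategy

Player II can penalize all invalid sets at once. Call $x$ *heavy* if $|x\cap Q|>r+1$.

**Lemma 7.** *Player II has a strategy $q$ that gives every face probability at least $\nu/2$ and satisfies*
$$F(x,q)\le\begin{cases}V_0+O(1/M)&\text{if }x\text{ is valid},\\ V_0-\gamma\nu/2&\text{if }x\text{ is not valid},\\ V_0-\gamma\nu M/4&\text{if }x\text{ is heavy}.\end{cases}$$

*Proof.* Let $\bar q$ be uniform on faces, and put $\pi'=\pi r/(N-r-1)$. For a block $B$ and $i\in Q$,
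$$\Pr_{R\sim\bar q}[\,i\in R,\ B\cap R=\emptyset\,]=\pi'\,\mathbf 1[i\notin B]. \tag{7}$$

Let $x$ be balanced. Without the positive part, the right side of (5) would have mean
$$\pi\bar\omega+\pi\psi(x)-\sigma\pi'\psi(x\cap Q)$$
under $\bar q$, by (7) and $\psi(Q)=0$. Taking the positive part can only increase this mean.

By Lemma 5(c), some face that misses $x$ has $\omega(R)=1$. So when $\psi(x)<0$, the increase is at least $\nu(|\psi(x)|-1)$. Since $\psi(x)\in4\mathbb Z$, the increase is in all cases at least $-\nu\psi(x)/2+\nu\mathbf 1[\psi(x)\ne0]$. Therefore
$$\mathrm{ex}(x,\bar q)\ge\pi\bar\omega+\chi(x)+\nu\,\mathbf 1[\psi(x)\ne0], \tag{8}$$
where $\chi_i=\big(\pi-\nu/2-\sigma\pi'\mathbf 1[i\in Q]\big)\psi_i$. Note that $|\chi_i|\le|\psi_i|$ and $\chi(Q)=\chi(P)=0$.

We now adjust the marginals of $\bar q$ to cancel $\chi$. Put $K=\Delta+2\Psi+\bar\omega$ and $K'=K|P|/(N-r)$. Let $K_i=K$ on $P$ and $K_i=-K'$ on $Q$, and define
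$$\rho_i=\bar\rho_i+\frac{(1-\bar\rho_i)\psi_i-\gamma\chi_i+K_i}{MW_i}.$$
The corrections sum to zero and are nonnegative on $P$. So the vector lies in $[0,1]^{\mathcal I}$ when $M$ is replaced by a suitable $M_0=O(1)$, and Lemma 1 realizes it by some $q'$. Then
$$q=(1-M_0/M)\,\bar q+(M_0/M)\,q'$$
has marginals $\rho$ and gives each face probability at least $\nu/2$.

From (1), (4) and $\psi(Q)=0$, we obtain $U(\bar\alpha,\rho)=U_0+O(1/M)$ and
$$(1-\rho_i)\phi_i=M(N-r)+\gamma\chi_i-K_i+(2\sigma-1)\Delta\,\mathbf 1[i\in P]+O(1/M).$$
The left side is the coefficient of $\alpha_i$ in (1). So if $|x\cap Q|=r+1+t$, then
$$U(x,q)=U_0+\gamma\chi(x)+t\big(K+K'-(2\sigma-1)\Delta\big)+O(1/M). \tag{9}$$
There are three cases.

1. If $t=0$, then $\mathrm{ex}(x,q)\ge\mathrm{ex}(x,\bar q)-O(1/M)$. By (8) and (9),
$$F(x,q)\le V_0-\gamma\nu\,\mathbf 1[\psi(x)\ne0]+O(1/M).$$
2. If $t<0$, then (9) gives
$$F(x,q)\le U_0-\Psi-\bar\omega+O(1/M)\le V_0-1+O(1/M).$$
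3. If $t>0$, some face $R$ misses $x$, because $k\le N-r$. For that face, $U(x,R)-\tau=trM+O(1)\ge M$. Hence
$$F(x,q)\le V_0+O(1)-\gamma\nu M/2.$$

The stated bounds follow because $M$ is large. ∎

**Lemma 8.** *Let $\varepsilon\ge1/M$. If $V\ge V_0-\varepsilon$, then there is an $O(\sqrt\varepsilon)$-design.*

*Proof.* Let $p$ be optimal for player I, with marginals $\alpha$, and let $q$ be as in Lemma 7. Since $F(p,q)\ge V_0-\varepsilon$, invalid sets have total probability $O(\varepsilon)$ under $p$, and heavy sets have total probability $O(\varepsilon/M)$.

Every pure strategy $R$ has $F(p,R)\ge V_0-\varepsilon$, while $F(p,q)\le V_0+O(\varepsilon)$. Each face has probability at least $\nu/2$ under $q$. Hence
$$F(p,R)=V_0+O(\varepsilon)\qquad\text{for every face }R. \tag{10}$$

Let $B$ be $x\cap Q$ conditioned on $x$ being valid. By Lemma 5(a), $B$ is admissible. Put $h(R)=\Pr[B\cap R=\emptyset]$.

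Against a face, the excess is $O(M)$ for a heavy set and $O(1)$ for any other set. So (5) gives $\mathrm{ex}(p,R)=\omega(R)h(R)+O(\varepsilon)$, and (10) becomes
$$\gamma\,\omega(R)\big(h(R)-\pi\big)=f(R)+O(\varepsilon), \tag{11}$$
where $f(R)=U(p,R)-V_0-\gamma\pi\omega(R)$. All faces have the same size, so by (1) we can write $f(R)=\sum_{i\in R}f_i$ with
$$f_i=(\sigma-\alpha_i)\phi_i-\sigma\gamma\pi\psi_i+\text{const}.$$

The left side of (11) is $O(1)$. Comparing two faces that differ in one element gives $f_i-f_j=O(1)$ for all $i,j\in Q$. Since $f(R)=O(1)$, each $f_i$ is $O(1)$ too. Since $\phi_i=MN+O(1)$ on $Q$, we also get $\alpha_i-\alpha_j=O(1/M)$.

Conditioning on validity changes marginals by $O(\varepsilon)$. Therefore $\Pr[i\in B]=(r+1)/N+O(\varepsilon)$. By (7),
$$\mathbb E_{R\sim\bar q}\big[\mathbf 1[i\in R]\,(h(R)-\pi)\big]=\pi'\Pr[i\notin B]-\frac{\pi r}N=O(\varepsilon).$$
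Multiply (11) by $h(R)-\pi$ and average over faces. This gives
$$\gamma\,\mathbb E_{R\sim\bar q}\big[\omega(R)(h(R)-\pi)^2\big]=O(\varepsilon).$$
As $\omega\ge1$ and $1/\nu=O(1)$, every face has $h(R)=\pi+O(\sqrt\varepsilon)$. Lemma 4 completes the proof. ∎

## 6 Complexity of Computing $v^*$

**Theorem 1.** *Let $g:[0,\infty)\to\mathbb R$ be continuous and nondecreasing, with finitely many rational linear pieces.*

*(a) If $g$ is affine, then $v^*$ is computed by the linear-time algorithm of [3] after sorting the costs.*

*(b) Otherwise, $\mathrm{Value}(g)$ is EXP-complete under polynomial-time many-one reductions. It remains so when a rational $\kappa>0$ is given in binary and it is promised that $|v^*-c|\ge\kappa$.*

*Proof.* A nondecreasing affine map commutes with taking the value, which gives (a). Membership in EXP follows by solving the linear program of the full payoff matrix.

For hardness, take a breakpoint $u_0>0$ with left slope $a_-$ and right slope $a_+\ne a_-$. Put
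$$a=\max(a_-,a_+),\qquad\gamma=|a_+-a_-|/a .$$
Let $\sigma=0$ if $a_->a_+$, and $\sigma=1$ otherwise. Choose $\eta\in(0,1]$ so that no other breakpoint lies within a factor $1+\eta$ of $u_0$. Build the auxiliary game with $\ell\ge4r/\eta$.

First choose $\varepsilon=2^{-\mathrm{poly}(|w|)}$ so small that the design in Lemma 8 is a $\delta_0$-design. Then choose $M=2^{\mathrm{poly}(|w|)}\ge1/\varepsilon$ so large that the error in Lemma 6 is at most $\varepsilon/2$. All parameters, and $V_0$, are computable in polynomial time. By Lemma 3,
$$w\in L\ \Rightarrow\ V\ge V_0-\varepsilon/2,\qquad w\notin L\ \Rightarrow\ V<V_0-\varepsilon. \tag{12}$$

We now identify the auxiliary game with a security game.

- **Concave breakpoint ($\sigma=0$).** Take $k_a=k$ and $k_d=r$. The attacker strikes $x$ and the defender protects $R$. The damage is $U(x,R)$. Put $\hat\tau=\tau$.
- **Convex breakpoint ($\sigma=1$).** Take $k_d=k$ and $k_a=m-r$. The defender protects $x$ and the attacker strikes $\mathcal I\setminus R$. The damage is $\phi(\mathcal I)-U(x,R)$. Put $\hat\tau=\phi(\mathcal I)-\tau$.

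In both cases, the number of lost targets is at least $\ell$ and varies by at most $r$. Any two costs are within a factor $1+r/\ell$. Also, $\hat\tau$ is within $O(1)$ of the damage when $x$ is balanced and $R$ is a face missing $x$. So every possible damage is within a factor $(1+r/\ell)^2+O(1/M)\le1+\eta$ of $\hat\tau$.

Multiply all costs by $\theta=u_0/\hat\tau$. Only the two pieces of $g$ adjacent to $u_0$ are then used. There,
$$g(u)=g(u_0)+a(u-u_0)+\begin{cases}-a\gamma\,(u-u_0)^+,&\sigma=0,\\ +a\gamma\,(u_0-u)^+,&\sigma=1.\end{cases}$$
Thus the attacker receives $g(u_0)+(1-2\sigma)a\theta\,(F(x,R)-\tau)$, and
$$v^*=g(u_0)+(1-2\sigma)\,a\theta\,(V-\tau).$$

Let $c$ be this expression at $V=V_0-3\varepsilon/4$, and let $\kappa=a\theta\varepsilon/4$. By (12), the promise holds. We have reduced $L$ to $\mathrm{Value}(g)$ when $\sigma=0$, and its complement when $\sigma=1$. Since $L$ was arbitrary and EXP is closed under complement, (b) follows. ∎

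**Corollary 1.** *Let $g$ be as in Theorem 1(b), and let $s$ denote the input length.*

*(a) For some $d>0$, no algorithm solves $\mathrm{Value}(g)$ in time $O(2^{s^d})$.*

*(b) Unless $\mathrm{EXP}=\mathrm{PSPACE}$, no polynomial-time algorithm solves it even with oracles for both players' best responses to explicitly listed mixed strategies.*

*(c) Unless $\mathrm{EXP}=\mathrm{PSPACE}$, neither player always has $\varepsilon$-optimal strategies that can be sampled by circuits of size $\mathrm{poly}(s,\log(1/\varepsilon))$.*

*Proof.* Part (a) follows from the time hierarchy theorem. Part (b) holds because best responses are computable in polynomial space.

For (c), suppose one player always has such circuits. In polynomial space, enumerate all circuits of that size and compute the worst-case payoff of each one that samples legal strategies. The best of these payoffs is within $\varepsilon$ of $v^*$. Taking $\varepsilon=\kappa/2$ solves the promise problem of Theorem 1. ∎

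**Remark.** The precision cannot be relaxed to a constant for $g(u)=\min(u,1)$. Truncate the costs at 1, set those below $\varepsilon/m$ to zero, and round the others down to powers of $1+\varepsilon$. Every payoff changes by at most $2\varepsilon$. By symmetry, each player now only chooses how many targets to take from each cost class. This gives a matrix game of size $m^{O(\varepsilon^{-1}\log(m/\varepsilon))}$, which is solvable in quasi-polynomial time for fixed $\varepsilon$.

## 7 Conclusion

We have classified the zero-sum security game with two cardinality budgets for all continuous, nondecreasing, rational piecewise-linear utilities of the total damage. The additive case solved in [3] is the only one whose value is computable in polynomial time. A single breakpoint makes the problem as hard as solving a game specified by an arbitrary circuit.

The proof uses an exact breakpoint with a positive slope on one side. It therefore leaves open smooth utilities such as $1-e^{-u}$, and the win-or-lose utility $\mathbf 1[u\ge1]$. We also do not know whether the capped game has a fully polynomial approximation scheme.

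## Appendix: Proof of Lemma 2

We use the following theorem of Feige and Kilian [4]. *Every language in EXP has a probabilistic polynomial-time referee who uses private coins, exchanges private messages with two players of perfect recall, and names a winner. On inputs in the language, the first player can guarantee to win with probability at least $2/3$. On other inputs, the second player can.*

Apply it to the complement of $L$. By splitting and padding messages, assume that each player answers the same polynomial number of one-bit questions with one-bit answers, on a fixed schedule.

**Sequence form** [10, 12]. A history $h$ lists one player's questions and answers so far. A strategy is represented by a *plan* $\xi\ge0$ with $\xi_\emptyset=1$ and $\xi_{hq0}+\xi_{hq1}=\xi_h$ for each incomplete history $h$ and question $q$. Write these equations as $J\xi=e$, where $e$ is the unit vector of the first equation.

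For complete histories $h,h'$, let $C_{hh'}$ be the probability that the referee, given their answers, asks their questions and names the first player. All other entries of $C$ are zero. Under plans $\xi$ and $\zeta$, the first player wins with probability $\xi^TC\zeta$.

Given $\zeta$, define by backward induction
$$u_{hq}=\max_{a}\Big[(C\zeta)_{hqa}+\sum_{q'}u_{hqaq'}\Big],\qquad u_{\rm root}=\sum_qu_q,$$
with an empty sum at complete histories. Then
$$J^Tu\ge C\zeta,\qquad e^Tu=\max_\xi\xi^TC\zeta,\qquad 0\le u\le1 .$$
Given $\xi$, the same recursion with minima gives $u'$ with $J^Tu'\le C^T\xi$ and $e^Tu'=\min_\zeta\xi^TC\zeta$. Comparison with the recursion using maxima shows that $0\le u'\le1$.

**A matrix game with a gap.** Let $Dz\le0$ denote the following system in $z=(\zeta,u,z_0)\ge0$:
$$C\zeta-J^Tu\le0,\qquad ez_0-J\zeta\le0,\qquad e^Tu-z_0/2\le0,$$
$$\zeta-z_0\mathbf 1\le0,\qquad u-z_0\mathbf 1\le0 .$$
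Let $S=2^{\mathrm{poly}(|w|)}$ bound both dimensions of $D$. Put $\mathrm{val}(D)=\min_z\max_i(Dz)_i$, where $z$ ranges over probability vectors.

If $w\in L$, take an optimal plan $\zeta$, its vector $u$, and $z_0=1$. These satisfy the system, so $\mathrm{val}(D)\le0$.

If $w\notin L$, take an optimal plan $\xi$ and its vector $u'$. Let $z$ be any probability vector with $Dz\le\delta\mathbf 1$, where $\delta\ge0$. Then
$$\tfrac23z_0\le z_0e^Tu'\le u'^TJ\zeta+S\delta\le\xi^TC\zeta+S\delta\le e^Tu+2S\delta\le\tfrac12z_0+3S\delta .$$
So $z_0\le18S\delta$, and $1\le S(z_0+\delta)\le19S^2\delta$. Hence $\mathrm{val}(D)\ge1/(19S^2)$.

**Passing to a 0/1 matrix.** Each number $(1+D_{ij})/2$ is the mean of a polynomial-time predicate $\Pi(i,j,t)$ over bit strings $t$ of a fixed polynomial length. Put
$$H^0_{(i,t),(j,t')}=\Pi(i,j,t\oplus t').$$
Either player can make $t\oplus t'$ uniform, so $\mathrm{val}(H^0)=(1+\mathrm{val}(D))/2$.

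Repeat rows and columns until $H^0$ is square of order $2^{n-1}$, with $n$ odd, polynomially bounded, and $2^{1-n}<1/(38S^2)$. Then $\mathrm{val}(H^0)\le1/2$ if $w\in L$, and $\mathrm{val}(H^0)>1/2+2^{1-n}$ otherwise.

Finally, for $b\in\{0,1\}$ and $i,j\in\{0,1\}^{n-1}$, put
$$H_{(0,i),(b,j)}=H^0_{ij},\qquad H_{(1,i),(b,j)}=\mathbf 1[b=i_1].$$
If $w\in L$, two copies of an optimal column strategy for $H^0$ form a $0$-solution with entries in $[0,1]$. Conversely, add the two halves of a $\delta$-solution with $\delta\le1/2$, and normalize. This shows that
$$\mathrm{val}(H^0)\le\frac{1+\delta}{2-2\delta}\le\frac12+2\delta .$$
So there is no $2^{-n}$-solution when $w\notin L$. ∎
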